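# A wavelet test for small peaks in sphere size distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how small a subpopulation of spheres with a common unknown radius can be detected from $n$ independent planar sections, when the other spheres have an unknown size distribution. Radii are bounded, the common radius lies in a compact interval inside their range, and the background distribution function of the squared radii belongs to a Hölder ball of order $\beta$. For $\beta>1/2$ the smallest detectable proportion is of order $n^{-1/2}$, without a logarithmic factor. We find the exact constant and the limiting minimax risk, for atoms and for peaks of width at most $n^{-b}$ with $b>1/(2\beta)$. The constant changes form at $\beta=1$, because the background is a positive measure. For atoms and rougher backgrounds, the smallest detectable proportion is of order $\log n/\sqrt{n\log\log n}$ if $\beta=1/2$ and $(\log n/n)^{2\beta/(2\beta+1)}$ if $\beta<1/2$. The optimal tests add empirical vaguelette coefficients across scales before thresholding.

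*Key words and phrases:* Abel integral equation, corpuscle problem, detection boundary, minimax testing, vaguelettes.

*AMS subject classifications:* Primary 62G10; secondary 62G20.

## 1 Introduction

Suppose that an opaque specimen containing spheres of random sizes is cut by a plane, and that only the resulting discs can be measured (Wicksell (1925)). Choose units so that the radii are at most 1, and let $\lambda$ be the law of the squared sphere radii. In the standard model the squared disc radii $X_1,\dots,X_n$ are independent, with density

$$f_\lambda=\frac{\mathcal A\lambda}{2m(\lambda)},\qquad \mathcal A\lambda(x)=\int_{(x,1]}\frac{\lambda(dy)}{\sqrt{y-x}},\qquad m(\lambda)=\int\sqrt y\,\lambda(dy). \tag{1}$$

We use (1) for any nonzero finite positive measure $\lambda$ on $(0,1]$. Multiplying $\lambda$ by a constant does not change $f_\lambda$.

Antoniadis, Fan and Gijbels (2000) estimate the density of $\lambda$ by thresholding empirical vaguelette coefficients. They recommend wavelets for separating peaks, but report less satisfactory results for peaks of unequal size. This raises a question: how small can a peak be and still be seen by some method?

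Their coefficients suggest an unusual answer. A narrow peak holding a proportion $p$ of the spheres contributes about $p2^{j/2}$ to a coefficient of level $j$, and the noise at that level is about $n^{-1/2}2^{j/2}$. The signal-to-noise ratio is therefore the same at all levels. Their threshold is a multiple of $\sqrt j$ times the noise, so the peak reaches it only when $p$ is of order $\sqrt{\log n/n}$. However, the peak leaves this same trace at a number of levels proportional to $\log n$. We show that pooling them can pay for the entire search over positions.

Let the background law $\mu$ have a distribution function of Hölder order $\beta>1/2$, and let the peak be an atom at an unknown point $\theta$. We prove that the detection boundary is

$$p=2m(\mu)\,\gamma_\beta\sqrt{\frac{f_\mu(\theta)}{n}},\qquad \gamma_\beta^2=2+\frac{2\min(\beta,1)}{2\beta-1}. \tag{2}$$

Above this boundary a test has vanishing error probabilities, and below it no test does asymptotically better than guessing. We also find the risk within the transition, and the different rates that hold for $\beta\le1/2$.

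Section 2 reviews related work and defines the testing problem. Section 3 gives the tests and the theorems, and Section 4 some comments. The proofs are in the Appendix.

## 2 The testing framework

Most of the theory of Wicksell's problem concerns estimation. Hall and Smith (1988) studied kernel estimators of the density. For the distribution function at a fixed point, Groeneboom and Jongbloed (1995) established the rate $\sqrt{\log n/n}$. Efficiency was studied by Golubev and Levit (1998) and by Gili, Jongbloed and van der Vaart (2023). The masses in (2) are of smaller order than this pointwise error, although their position is unknown.

Local features in inverse problems can be detected by the multiscale methods of Schmidt-Hieber, Munk and Dümbgen (2013) and Proksch, Werner and Munk (2018). These take a calibrated maximum of statistics, each attached to one position and one scale. At polynomially small scales such a calibration has size $\sqrt{\log n}$, as does the threshold discussed above.

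The closest mathematical antecedent is the problem of Arias-Castro, Candès, Helgason and Zeitouni (2008). They detect a path with raised mean in a binary tree of independent standard Gaussian variables, and find the threshold $\sqrt{2\log 2}$. Summing along a branch is their idea. In our problem the null hypothesis is an infinite-dimensional class, whose members can imitate the upper part of a branch. Our lower bound for $\beta>1/2$ uses a second moment truncated at every scale, a device familiar from Gaussian multiplicative chaos (Berestycki (2017)). The form of the limiting risk is the classical one for a signal hidden in one of many channels (Ingster and Suslina (2003)). We know of no earlier detection boundary for peaks in Wicksell's problem.

Fix $I=[\theta_-,\theta_+]$ with $0<\theta_-<\theta_+<1$, and constants $\beta>0$, $M>1$ and $0<c<1-\theta_+$. Put $l=\lceil\beta\rceil-1$. The class of backgrounds $\mathcal B=\mathcal B(\beta,M,c)$ consists of the probability measures $\mu$ on $(0,1]$ whose distribution function $G$ satisfies

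$$|G^{(l)}(x)-G^{(l)}(y)|\le M|x-y|^{\beta-l}\quad(x,y\in[0,1]),\qquad \mu((\theta_+,1])\ge c .$$

For instance, $\beta=1$ means that the squared radii have a density bounded by $M$. We test

$$H_0:\ \lambda\in\mathcal B\qquad\text{against}\qquad H_1:\ \lambda=(1-p)\mu+p\nu .$$

Under $H_1$, $\mu\in\mathcal B$, $0<p<1$, and $\nu$ is any probability measure on $[\theta-w,\theta]$ for some $\theta\in I$. The width bound $w$ is given, and $w=0$ corresponds to an atom. The risk of a test is its largest type I error probability plus its largest type II error probability.

For $\beta>1/2$, let $\mathcal R_n(\gamma,w)$ be the infimum of the risk over all tests, when $H_1$ is restricted by

$$p\ge 2m(\mu)\,\gamma\sqrt{f_\mu(\theta)/n}. \tag{3}$$

For $\beta\le1/2$, let $\mathcal R_n^0(p_0)$ be the same infimum when $w=0$ and $p\ge p_0$.

## 3 Wavelet detection

Take an even $C^\infty$ function $\phi$ supported in $[-1,1]$, with $\phi(0)=1$. If $\beta\le1$, we require $\phi\ge0$. If $\beta>1$, we require instead that $\int y^k\phi(y)\,dy=0$ for $0\le k<\beta$. The associated vaguelette (Donoho (1995)) is the half-derivative

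$$v(x)=\frac1\pi\int_{-\infty}^x\frac{\phi'(y)}{\sqrt{x-y}}\,dy .$$

For scales $0<s\le s'$, define

$$H_{s,s'}(x)=\int_s^{s'}\sigma^{-3/2}v(x/\sigma)\,d\sigma,\qquad T_{s,s'}(t)=\frac1{\sqrt n}\sum_{i=1}^nH_{s,s'}(X_i-t).$$

Thus $T_{s,s'}(t)$ adds the normalized empirical vaguelette coefficients at position $t$ over all scales between $s$ and $s'$.

Suppose first that $\beta>1/2$, and put

$$R=n^{-1/(2\beta)},\qquad \delta=\max(w,1/n),\qquad \Lambda=\log\frac R\delta,\qquad L=\log\frac{\min(1,\sqrt n\,R)}{\delta}.$$

Above the scale $R$ the background can imitate a peak of mass $n^{-1/2}$. Below the scale $\delta$ the peak supplies little further information. So $\Lambda$ measures the range of useful scales, and $e^L$ will turn out to be the effective number of positions.

Set $\gamma_*=\sqrt{2L/\Lambda}$ and $\omega=(\log n)^{1/3}$. Let $K=0$ if $\beta\ge1$, and $K=\lceil\log(n^{-1/2}/R)\rceil$ if $\beta<1$. Define

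$$\hat f(t)=n^{-1/2}\,\#\{i:\ t-n^{-1/2}<X_i\le t\},\qquad c_k=\gamma_*\Lambda+\Big(\frac{\gamma_*}2+\frac1{\gamma_*}\Big)k+\omega .$$

We reject $H_0$ if some point $t$ of the grid $I\cap(\theta_-+\delta\mathbb Z)$ satisfies

$$T_{\delta,Re^k}(t)>c_k\sqrt{\hat f(t)}\qquad\text{for all }k=0,\dots,K. \tag{4}$$

This test does not depend on $M$, $c$ or $\gamma$. Write $\Phi$ for the standard normal distribution function.

**Theorem 3.1** *Let $\beta>1/2$, $b>1/(2\beta)$ and $0\le w=w_n\le n^{-b}$. Then, uniformly in $\gamma>0$,*

$$\mathcal R_n(\gamma,w)=\Phi\big(\sqrt{2L}-\gamma\sqrt\Lambda\big)+o(1).$$

*The test (4) attains this risk, and its type I error probability tends to zero uniformly over $\mathcal B$.*

The lower bound is local. Call $\mu_0$ *interior* if it belongs to $\mathcal B(\beta,M',c')$ for some $M'<M$ and $c'>c$, and dominates a positive multiple of Lebesgue measure on a neighbourhood of $I$. The uniform law is interior. Our proof uses only backgrounds that converge to an arbitrary prescribed interior $\mu_0$. The factor $2m(\mu)\sqrt{f_\mu(\theta)}$ in (3) is therefore the correct one near each such background.

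For atoms $\delta=1/n$ and $\gamma_*=\gamma_\beta$, which gives the following result.

**Corollary 3.2** *Let $\beta>1/2$, and let $\gamma_\beta$ be as in (2). Then $\mathcal R_n(\gamma,0)$ tends to 1 if $\gamma<\gamma_\beta$, and to 0 if $\gamma>\gamma_\beta$. For every real $x$,*

$$\mathcal R_n\Big(\gamma_\beta+\frac{x}{\sqrt{\log n}},\,0\Big)\longrightarrow\Phi\Big(-x\sqrt{1-\tfrac1{2\beta}}\Big).$$

When $\beta\le1/2$, the section density $f_\mu$ may be unbounded. Large background peaks then raise the noise around a small one, and the rate changes. Put

$$p_n=\begin{cases}(\log n/n)^{2\beta/(2\beta+1)},&\beta<1/2,\\[2pt] \log n/\sqrt{n\log\log n},&\beta=1/2.\end{cases}$$

**Theorem 3.3** *Let $0<\beta\le1/2$. There are constants $0<a_1<a_2<\infty$, depending on $\beta,M,c$ and $I$, such that*

$$\mathcal R_n^0(a_1p_n)\to1\qquad\text{and}\qquad\mathcal R_n^0(a_2p_n)\to0 .$$

*The second limit is attained by thresholding the maximum of $T_{s,h}$ over a grid, where $h=p_n^{1/\beta}$, with $s=h/e$ if $\beta<1/2$ and $s=h/\log^2n$ if $\beta=1/2$.*

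## 4 Some comments and an example

### 4.1 The role of positivity

For $\beta\ge1$ a smooth hollow in the background can hide the coarse scales of a peak at any position, and all $1/\delta$ positions have to be searched.

For $1/2<\beta<1$ such a hollow must remove a mass of order $n^{-1/2}$ from an interval of length about $R$. A probability measure has that much mass in only $O(\sqrt n)$ such intervals. The conditions with $k\ge1$ in (4) take advantage of this without estimating which intervals they are. Counting all $n$ positions for an atom would give the value $2+2/(2\beta-1)$ in place of $\gamma_\beta^2$. The true value $2+2\beta/(2\beta-1)$ is strictly smaller.

### 4.2 An example

If only a bound on the density of the squared radii is assumed, then $\beta=1$ and $\gamma_\beta=2$. Take a uniform background and $\theta=3/4$. Then $m(\mu)=2/3$ and $f_\mu(\theta)=3/4$, and the boundary (2) is $4/\sqrt{3n}$. For $n=4104$, the size of the polymer sample of Antoniadis, Fan and Gijbels, this is about 3.6% of the spheres.

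This figure only evaluates an asymptotic formula. The transition has relative width $(\log n)^{-1/2}$, and we have not studied finite-sample calibration. We also leave open the constants in Theorem 3.3.

## 5 Appendix

Throughout, $n$ is large and $C,c'$ are positive constants that may change from line to line. They may depend on the fixed parameters of an argument, but not on $n$, on positions, or on the distribution within the class considered. Put $s_0=\min(\theta_-,1-\theta_+)/2$.

### 5.1 Auxiliary results

**Lemma 5.1** *Let $\mu\in\mathcal B$ and $f=f_\mu$. Then $m(\mu)\ge c\sqrt{\theta_+}$, and $f\ge c/2$ on $(0,\theta_+]$.*

*(a) If $\beta>1/2$, then $f\le C$ and $|f(x)-f(x')|\le C|x-x'|^\kappa$ on $(0,\infty)$, for some $\kappa=\kappa(\beta)\in(0,1/4]$.*

*(b) For an interval $J$ of length $h\le1$, $\int_Jf$ is at most $Ch^{\beta+1/2}$ if $\beta<1/2$, and at most $Ch\log(2/h)$ if $\beta=1/2$.*

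*Proof.* The lower bounds follow from $\mu((\theta_+,1])\ge c$ and $m(\mu)\le1$. With $\beta'=\min(\beta,1)$, every interval $J$ satisfies $\mu(J)\le C|J|^{\beta'}$.

If $\beta>1/2$, summing over dyadic shells gives

$$\int_{0<y-x<h}(y-x)^{-1/2}\mu(dy)\le Ch^{\beta'-1/2}.$$

Taking $h=1$ bounds $f$. The function equal to $\min(z^{-1/2},zh^{-3/2})$ for $z>0$, and to zero otherwise, has Lipschitz constant $h^{-3/2}$. It agrees with $z^{-1/2}$ for $z\ge h$. Hence $|f(x)-f(x')|\le C(h^{\beta'-1/2}+|x-x'|h^{-3/2})$, and $h=|x-x'|^{1/2}$ proves (a).

For (b), integrate the bound $\int_{J\cap\{x<y\}}(y-x)^{-1/2}dx\le Ch(h+\operatorname{dist}(y,J))^{-1/2}$ against $\mu$, again by dyadic shells. ■

**Lemma 5.2** *Let $0<s\le s'\le s_0$ and $t\in I$. Write $H=H_{s,s'}$ and $\Psi(y)=\Psi_{s,s'}(y)=\int_s^{s'}\phi(y/\sigma)\,d\sigma/\sigma$. Then*

$$|H(x)|\le C\min\{(|x|+s)^{-1/2},\,s'|x|^{-3/2}\},\qquad \|H\|_2^2=\log(s'/s)+O(1), \tag{5}$$

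*and, for every finite signed measure $\lambda$ on $(0,1]$,*

$$\int H(x-t)\,\mathcal A\lambda(x)\,dx=\int\Psi(y-t)\,\lambda(dy). \tag{6}$$

*The function $\Psi$ is supported in $[-s',s']$, and for $\mu\in\mathcal B$,*

$$\Psi(y)=\log(s'/s)+O(|y|/s),\qquad\|\Psi\|_1\le Cs',\qquad\Big|\int\Psi(y-t)\,\mu(dy)\Big|\le Cs'^{\,\beta}. \tag{7}$$

*Proof.* The function $v$ is bounded and vanishes on $(-\infty,-1]$. Since $\int\phi'=0$, we have $|v(x)|\le C(1+|x|)^{-3/2}$. Thus $|H(x)|\le C\int_s^{s'}(\sigma+|x|)^{-3/2}d\sigma$, which gives the first part of (5).

The Fourier transform of $v$ is $\hat\phi$ times a multiplier that is homogeneous of degree $1/2$ and has squared modulus $|\xi|/\pi$. Put $\Xi(x)=\int_0^x\hat\phi$. Since $\hat\phi$ is real and even, Plancherel's formula gives

$$\|H\|_2^2=\frac1{\pi^2}\int_0^\infty\big(\Xi(s'\xi)-\Xi(s\xi)\big)^2\frac{d\xi}{\xi}.$$

Here $\Xi(x)=O(x)$ and $\Xi(x)=\pi\phi(0)+O(1/x)$. Splitting the integral at $1/s'$ and $1/s$ completes (5).

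The beta integral gives $\int_{-\infty}^yv(x)(y-x)^{-1/2}dx=\phi(y)$. As $H(x-t)=0$ for $x\le t-s'$, rescaling and Fubini's theorem yield (6).

The first two parts of (7) follow from $|\phi(y)-1|\le C|y|$ and $\phi\in L^1$. For the third, note that $|\int\phi((y-t)/\sigma)\mu(dy)|\le C\sigma^\beta$. This is immediate for $\beta\le1$, and follows from Taylor's formula and the vanishing moments for $\beta>1$. ■

We shall also use the following consequence of (5) and the rearrangement inequality. Uniformly in $y$,

$$\int|H(x-t)|^j|y-x|^{-1/2}dx\le Cs^{(1-j)/2},\qquad j=2,3. \tag{8}$$

For $j=1$ the integral over $(0,1)$ is at most $C\log(2/s)$.

**Lemma 5.3** *Let $\beta>1/2$, $\mu\in\mathcal B$ and $f=f_\mu$, and fix $A\ge1$. Suppose that the observations have a density $f^*$ on $(0,1)$ such that*

$$|f^*(x)-f(x)|\le An^{-1/2}\int|y-x|^{-1/2}\nu(dy) \tag{9}$$

*for some probability measure $\nu$ on $[0,1]$. Let $1/(An)\le s\le s'\le s_0$, $t\in I$ and $Y=T_{s,s'}(t)/\sqrt{f(t)}$. Then $\operatorname{Var}Y=\log(s'/s)+O(1)$, and the third absolute moments of the $n$ summands of $Y$ have a bounded sum. Moreover,*

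$$\log\mathbb E\,e^{u(Y-\mathbb EY)}\le\tfrac12u^2\log(s'/s)+C,\qquad|u|\le A. \tag{10}$$

*Proof.* Write $H$ for $H_{s,s'}(\cdot-t)$. By (5) and Lemma 5.1(a), $\int H^2f=f(t)\log(s'/s)+O(1)$. Using (8), (9) and $ns\ge1/A$, we obtain

$$\int|H|f^*\le C,\qquad\int H^2f^*=f(t)\log(s'/s)+O(1),\qquad n^{-1/2}\int|H|^3f^*\le C .$$

These give the assertions on moments. Each summand $W$ of $Y$ is bounded by $C(ns)^{-1/2}\le C$. Therefore

$$\log\mathbb Ee^{uW}\le \mathbb E(e^{uW}-1)\le u\mathbb EW+\tfrac12u^2\mathbb EW^2+C\mathbb E|W|^3,$$

and (10) follows by summation. ■

Two consequences will be needed. First, when $\log(s'/s)\to\infty$, Lyapunov's theorem shows that $(Y-\mathbb EY)/\sqrt{\log(s'/s)}$ is asymptotically standard normal, uniformly over the distributions concerned. Second, let $\xi_k$ be centred statistics of this kind with $\log(s'/s)=k$. For fixed small $\epsilon>0$, (10) with $u=-\epsilon$ gives

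$$\mathbb P(\xi_k<-\epsilon k-\omega\text{ for some }k)\le C\sum_{k\ge0}e^{-\epsilon^2k/2-\epsilon\omega}\to0. \tag{11}$$

### 5.2 Proof of Theorem 3.1: upper bound

The minimax risk, and the risk of (4), are monotone in $\gamma$. Since $\Phi$ is continuous, it suffices for both bounds to fix $z\in\mathbb R$ and take

$$\gamma=\frac{\sqrt{2L}-z}{\sqrt\Lambda}=\gamma_*-\frac z{\sqrt\Lambda}.$$

We have $\Lambda\asymp\log n$ and $L-\Lambda=\log n/(2\max(\beta,1))$. Hence $\gamma_*$ is bounded and stays away from $\sqrt2$. Fix $\epsilon>0$ such that, for all large $n$,

$$\gamma_*/2-1/\gamma_*\ge2\epsilon. \tag{12}$$

Under (9), $\mathbb E\hat f(t)=f(t)+O(n^{-\kappa/2})$. Bernstein's inequality then shows that, with probability tending to one, $\hat f/f=1+O(n^{-\kappa/2})$ at all grid points. As $c_k=O(\log n)$, we may in this case replace $\hat f$ by $f$ in (4) at the cost of changing $c_k$ by at most 1.

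*Type I error.* Let $\mu\in\mathcal B$ and $B_k(t)=\mathbb ET_{\delta,Re^k}(t)$. By (6), (7) and $\sqrt nR^\beta=1$, we have $|B_0(t)|\le C_0$ for some constant $C_0>0$. Let $k(t)$ be the largest $k\le K$ with $B_k(t)\le C_0$. We claim that

$$\#\{t:\ k(t)=k\}\le Ce^{L+k}. \tag{13}$$

For $k=K$ this holds because $e^{L+K}\ge1/\delta$. If $k<K$, then $\beta<1$ and $\phi\ge0$, so $B_{k+1}\ge0$. For $\sigma\ge\delta$, the sum of $\phi((y-t)/\sigma)$ over the grid is at most $C\sigma/\delta$. Thus (6) gives

$$\sum_tB_{k+1}(t)\le C\sqrt n\,Re^k/\delta=Ce^{L+k}.$$

Every $t$ with $k(t)=k$ has $B_{k+1}(t)>C_0$, and (13) follows.

Rejection at $t$ requires in particular the inequality in (4) with $k=k(t)$. By (10) with $u=\gamma_*$, that inequality, with $f$ in place of $\hat f$ and $c_k-1$ in place of $c_k$, has probability at most

$$C\exp\{\gamma_*^2(\Lambda+k)/2-\gamma_*c_k\}=C\exp\{-L-k-\gamma_*\omega\}.$$

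By (13), the type I error probability is at most $C(K+1)e^{-\gamma_*\omega}+o(1)$, which tends to zero.

*Type II error.* Write $f=f_\mu$, $m=m(\mu)$ and $p=2m\Gamma\sqrt{f(\theta)/n}$, where $\Gamma\ge\gamma$. The mean radius $m^*$ of the mixture lies in $[c',1]$. Let $t$ be a grid point within $\delta$ of $\theta$.

The contribution of the background to $\mathbb ET_{\delta,Re^k}(t)$ is nonnegative if $\beta\le1$. If $\beta>1$, then $k=0$ and this contribution is bounded. By (6) and (7),

$$\mathbb ET_{\delta,Re^k}(t)\ge\frac m{m^*}\,\Gamma\sqrt{f(\theta)}\,(\Lambda+k-C)-C. \tag{14}$$

Suppose first that $\Gamma\le\Gamma_0$, where $\Gamma_0$ is a constant. Then (9) holds and $m/m^*=1+O(n^{-1/2})$. Let $\xi$ and $\xi_k$ be the centred versions of $T_{\delta,R}(t)/\sqrt{f(t)}$ and $T_{R,Re^k}(t)/\sqrt{f(t)}$. By (11) and (14), with probability tending to one,

$$T_{\delta,Re^k}(t)/\sqrt{f(t)}\ge\xi+\gamma\Lambda+(\gamma-\epsilon)k-\omega-C\qquad\text{for all }k\le K .$$

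By (12), $\gamma-\epsilon\ge\gamma_*/2+1/\gamma_*$. So, outside an event of vanishing probability, the test rejects as soon as $\xi>z\sqrt\Lambda+3\omega$. Since $\omega=o(\sqrt\Lambda)$, the type II error probability is at most $\Phi(z)+o(1)$.

Now suppose that $\Gamma>\Gamma_0$, with $\Gamma_0$ large. The mean in (14) is at least $c'\Gamma\log n$. By (5) and (8), the variance is at most $C(\log n+p\delta^{-1/2})\le C(\log n+\Gamma)$. Also $\mathbb E\hat f(t)\le C\Gamma$, so $\hat f(t)\le\Gamma^{3/2}$ outside an event of probability $C\Gamma^{-1/2}$. When this holds, each threshold is at most $C\Gamma^{3/4}\log n$, which is less than half the mean. Chebyshev's inequality bounds the type II error probability by

$$C\Gamma^{-1/2}+C(K+1)\frac{\log n+\Gamma}{\Gamma^2\log^2n}\le C\Gamma_0^{-1/2}.$$

These constants do not depend on $\Gamma_0$, so we may choose $\Gamma_0$ to make the last bound smaller than $\Phi(z)$. ■

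### 5.3 Proof of Theorem 3.1: lower bound

Keep $z$, $\gamma$ and $\epsilon$ as above. Fix an interior $\mu_0$, a number $z'<z$, and $\eta\in(0,1)$. Put

$$r=R\log n,\qquad w_1=\max(w,\eta/n),\qquad g=\gamma+1/\log n,\qquad\Lambda'=\log(r/w_1).$$

Then

$$\Lambda'=\Lambda+O(\log\log n),\qquad L=g^2\Lambda/2+gz\sqrt\Lambda+O(1). \tag{15}$$

We first work with peaks of width $w_1$.

*Step 1: the null distribution.* If $\beta\ge1$, take $\mu=\mu_0$ and $\Theta=I$.

If $\beta<1$, choose $n_1=\lfloor\sqrt n/\log n\rfloor$ equally spaced intervals of length $2r$, spread over $I$. Place a uniform mass $A_1/\sqrt n$ on each, where $A_1$ is a large constant. Obtain $\mu$ by adding $(1-A_1n_1/\sqrt n)\mu_0$. The mass placed in any interval of length $h\le1$ is at most

$$C\{h/\log n+n^{-1/2}\min(1,h/r)\}\le C\{1/\log n+n^{-1/2}r^{-\beta}\}h^\beta=o(1)\,h^\beta .$$

Hence $\mu\in\mathcal B$, with a margin in both defining inequalities that does not shrink with $n$. Let $\Theta$ be the union of the right halves of these intervals.

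In both cases the Lebesgue measure of $\Theta$ satisfies

$$|\Theta|\asymp\min(1,\sqrt nR)=\delta e^L. \tag{16}$$

Write $f=f_\mu$ and $m=m(\mu)$.

*Step 2: the alternatives.* For $\theta\in\Theta$, let $\nu_\theta$ be uniform on $[\theta-w_1,\theta]$. Let $q_\theta$ be the law of $\theta-rU$, where $U$ has a fixed smooth density with compact support in $(0,1)$. Put

$$p_\theta=2mg\sqrt{f(\theta)/n},\qquad p'_\theta=p_\theta\frac{m(\nu_\theta)}{m(q_\theta)}=p_\theta(1+O(r)),\qquad\lambda_\theta=\mu-p'_\theta q_\theta+p_\theta\nu_\theta .$$

The density of $p_\theta'q_\theta$ is at most $C/(r\sqrt n)$. For $\beta\ge1$ this tends to zero. For $\beta<1$ it is below the density placed in Step 1, once $A_1$ is large. So $\mu-p'_\theta q_\theta$ is a positive measure.

The distribution function of $p'_\theta q_\theta$ has Hölder seminorm $O(n^{-1/2}r^{-\beta})=o(1)$. The normalization of $\mu-p'_\theta q_\theta$ therefore belongs to $\mathcal B$. Its mean radius is $m(1+O(n^{-1/2}))$. Because $\mathcal Aq_\theta(\theta)=0$, its section density at $\theta$ is $f(\theta)(1+O(n^{-1/2}))$. The margin $g-\gamma$ now ensures that the normalization of $\lambda_\theta$ satisfies (3).

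By construction $m(\lambda_\theta)=m$. Hence $f_{\lambda_\theta}=f+D_\theta$, where

$$D_\theta=\mathcal A(p_\theta\nu_\theta-p'_\theta q_\theta)/(2m),\qquad\int D_\theta=0 .$$

The function $D_\theta$ vanishes to the right of $\theta$. For $u=\theta-x>0$,

$$|D_\theta(x)|\le Cn^{-1/2}\min\{(u+w_1)^{-1/2},\,ru^{-3/2}\}. \tag{17}$$

Indeed, $\mathcal A\nu_\theta\le C(u+w_1)^{-1/2}$ and $\mathcal Aq_\theta\le C(u+r)^{-1/2}$, and for $u>2r$ both equal $u^{-1/2}(1+O(r/u))$. Similarly, for $w_1\le u\le2r$,

$$\sqrt n\,D_\theta(x)=g\sqrt{f(\theta)}\,u^{-1/2}\big(1+O(w_1/u+\sqrt{u/r})\big). \tag{18}$$

*Step 3: pairs of alternatives.* Let $\mathbb P_0$ and $\mathbb P_\theta$ be the laws of the sample under $f$ and $f+D_\theta$, and let $\ell_\theta=d\mathbb P_\theta/d\mathbb P_0$. Put $d=|\theta-\theta'|$ and $\chi=n\int D_\theta D_{\theta'}/f$. Then $\mathbb E_0\ell_\theta\ell_{\theta'}=(1+\chi/n)^n\le e^\chi$. We claim that

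$$\chi=g^2\log\frac r{\max(d,w_1)}+O(1)\quad(d\le r),\qquad|\chi|\le C(r/d)^{3/2}\quad(d\ge r). \tag{19}$$

Assume $\theta\le\theta'$ and put $u=\theta-x$. If $d\le r$, the ranges $u<\max(d,w_1)$ and $u>r$ contribute $O(1)$, by (17). In the remaining range, (18) and Lemma 5.1(a) show that the integrand is

$$g^2u^{-1}\big\{1+O\big((d+w_1)/u+\sqrt{u/r}+u^\kappa\big)\big\}.$$

This proves the first claim. For the second, use $\|D_\theta\|_1\le C\sqrt{r/n}$, and note that $|D_{\theta'}|\le Cn^{-1/2}rd^{-3/2}$ on the support of $D_\theta$.

Let $\mathbb P_{\theta\theta'}$ be the probability measure proportional to $\ell_\theta\ell_{\theta'}\mathbb P_0$. Under it the observations are independent, with density

$$\frac{f+D_\theta+D_{\theta'}+D_\theta D_{\theta'}/f}{1+\chi/n}. \tag{20}$$

Since $w_1\ge\eta/n$, the functions $D_\theta$ are uniformly bounded. The density (20) is therefore bounded and satisfies (9), as does $f+D_\theta$.

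For integers $0\le k\le\Lambda'$, define

$$Y_{\theta,k}=\frac{T_{w_1e^k,r}(\theta)-\mathbb E_0T_{w_1e^k,r}(\theta)}{\sqrt{f(\theta)}} .$$

Its means are

$$\mathbb E_\theta Y_{\theta,k}=g(\Lambda'-k)+O(1),\qquad
\mathbb E_{\theta\theta'}Y_{\theta,k}=\begin{cases}2g(\Lambda'-k)+O(1),&d\le w_1e^k,\\ g(\Lambda'-k)+O(1),&d>2r.\end{cases} \tag{21}$$

To check this, apply (6) and (7) to each term of (20).

- A peak within $O(w_1e^k)$ of $\theta$ contributes $g(\Lambda'-k)+O(1)$.
- A subtracted measure $p'q$ contributes $O(1)$, because $q$ has density $O(1/r)$ and $\|\Psi\|_1=O(r)$.
- If $d>2r$, then $D_{\theta'}$ contributes nothing, by the support of $\Psi$.
- By (5), (17) and Hölder's inequality in $L^3$, the product term contributes $O((nw_1)^{-1/2})=O(1)$.
- The denominator contributes $O(n^{-1/2}\log n)$.

*Step 4: the truncated likelihood ratio.* Let

$$\Omega_\theta=\big\{Y_{\theta,k}\le g(\Lambda'-k)+z'\sqrt\Lambda+\epsilon k+2\omega\ \text{ for all }0\le k\le\Lambda'\big\},\qquad Z=\frac1{|\Theta|}\int_\Theta\ell_\theta1_{\Omega_\theta}\,d\theta .$$

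Under $\mathbb P_\theta$, the centred version of $Y_{\theta,k}$ is $\xi-\xi_k$. Here $\xi$ is the centred version of $Y_{\theta,0}$, and $\xi_k$ that of $T_{w_1,w_1e^k}(\theta)/\sqrt{f(\theta)}$. By (11) and (21), $\Omega_\theta$ differs from $\{\xi\le z'\sqrt\Lambda\}$ by an event of vanishing probability. Thus $\mathbb P_\theta(\Omega_\theta)\to\Phi(z')$ uniformly, and

$$\mathbb E_0Z\to\Phi(z'). \tag{22}$$

Now $\mathbb E_0Z^2$ is at most the average over $\Theta^2$ of $e^\chi\,\mathbb P_{\theta\theta'}(\Omega_\theta\cap\Omega_{\theta'})$. We split this average into three ranges.

If $d\le r/e$, let $k\ge0$ be the smallest integer with $w_1e^k\ge d$. Use (19), (21), and the Chernoff bound from (10) with $u=-g$. They give

$$e^\chi\,\mathbb P_{\theta\theta'}(\Omega_\theta)\le C\exp\big\{g^2(\Lambda'-k)/2+g(z'\sqrt\Lambda+\epsilon k+2\omega)\big\}.$$

By (16), the proportion of pairs with this value of $k$ is at most $Ce^{k-L}$. In view of (15), these pairs contribute in total at most

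$$C\exp\big\{-g(z-z')\sqrt\Lambda+C\omega\big\}\sum_{k\ge0}e^{-k(g^2/2-1-g\epsilon)} .$$

The series is bounded by (12), so this contribution tends to zero.

If $r/e<d\le r\log n$, then $e^\chi\le C$. The proportion of such pairs is $O(r\log n/|\Theta|)=o(1)$.

If $d>r\log n$, then $\chi\to0$. Under $\mathbb P_{\theta\theta'}$, both $Y_{\theta,0}$ and $Y_{\theta',0}$ have mean $g\Lambda'+O(1)$ and variance $\Lambda'+O(1)$. Their covariance is $O(1)$, because (20) is bounded and (5) gives

$$\int|H_{w_1,r}(x-\theta)H_{w_1,r}(x-\theta')|\,dx\le C(r/d)^{3/2}.$$

The bivariate Lyapunov theorem, applied along arbitrary sequences of such pairs, shows that the standardized statistics are asymptotically independent. Keeping only the conditions with $k=0$, we obtain $\mathbb P_{\theta\theta'}(\Omega_\theta\cap\Omega_{\theta'})\le\Phi(z')^2+o(1)$ uniformly.

Altogether $\mathbb E_0Z^2\le\Phi(z')^2+o(1)$. With (22), this gives $Z\to\Phi(z')$ in probability. The risk of any test is at least

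$$\mathbb E_0\min\Big(1,\frac1{|\Theta|}\int_\Theta\ell_\theta\,d\theta\Big)\ge\mathbb E_0\min(1,Z)\longrightarrow\Phi(z').$$

*Step 5: narrower peaks.* If $w<w_1=\eta/n$, replace $\nu_\theta$ in $\lambda_\theta$ by the atom at $\theta$. The resulting distribution belongs to $H_1$ and satisfies (3). Moving a unit mass through a distance at most $w_1$ changes its Abel transform by at most $4\sqrt{w_1}$ in $L^1$. The section density therefore changes by at most $C\sqrt\eta/n$ in $L^1$, and the law of the sample by at most $C\sqrt\eta$ in total variation. This last constant does not depend on $\eta$.

In all cases $\liminf\mathcal R_n(\gamma,w)\ge\Phi(z')-C\sqrt\eta$. Let $\eta\downarrow0$ and $z'\uparrow z$. ■

### 5.4 Proof of Theorem 3.3

Recall that $h^\beta=p_n$. For large $n$ we have

$$n^{-2}\le s\le h\le n^{-1}\log^2n,\qquad nh^{\beta+1/2}\le\log^2n. \tag{23}$$

*Upper bound.* Put $\Lambda_0=\log(h/s)$ and $V=np_n\Lambda_0$. Let $F=h^{\beta-1/2}$ if $\beta<1/2$, and $F=\log n$ if $\beta=1/2$. Substitution shows that, in both cases,

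$$nF\Lambda_0\asymp V^2/\log n,\qquad s^{-1/2}\asymp V/\log n. \tag{24}$$

Consider $S(t)=\sqrt n\,T_{s,h}(t)$ on a grid of mesh $n^{-3}$ in $I$.

Under $H_0$, (6) and (7) give $|\mathbb ES(t)|\le Cnh^\beta\le CV$. By Lemma 5.1(b), $\int_Jf_\mu\le CF|J|$ whenever $|J|\ge s$. Summing (5) over dyadic shells gives $\operatorname{Var}S(t)\le CnF\Lambda_0$, and each summand is bounded by $Cs^{-1/2}$. By (24) and Bernstein's inequality, there is a constant $A_0$ such that $\mathbb P(S(t)>A_0V)\le n^{-4}$. We reject if $\max_tS(t)>A_0V$. The type I error probability is $O(1/n)$.

Under $H_1$ with $p\ge p_n$, take a grid point $t$ within $n^{-3}$ of $\theta$. Since $\phi\ge0$, (6) and (7) give $\mathbb ES(t)\ge c'np\Lambda_0$. By (8) and (24),

$$\operatorname{Var}S(t)\le Cn(F\Lambda_0+ps^{-1/2})\le C(np\Lambda_0)^2/\log n .$$

If $p\ge a_2p_n$ with $a_2$ large, the mean exceeds $2A_0V$. Chebyshev's inequality then bounds the type II error probability by $C/\log n$.

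*Lower bound.* Put $N=\lfloor n^{\beta/4}\rfloor$, $\rho=n^{-1/2}$ and $a=(M-1)/4$. Take equally spaced points $\theta_1,\dots,\theta_N$ spread over the left half of $I$. Let $\lambda_i$ have density $a\beta(y-\theta_i)^{\beta-1}$ on $(\theta_i,\theta_i+\rho)$, and let $\lambda$ be Lebesgue measure on $(0,1]$ plus $\sum_i\lambda_i$.

The total mass of $\lambda$ is $1+aN\rho^\beta=1+o(1)$. An interval of length $x\le1$ has mass at most

$$x+2ax^\beta+CN\rho^\beta x\le(1+2a+o(1))x^\beta .$$

Hence the normalization of $\lambda$ belongs to $\mathcal B$. Write $f=f_\lambda$.

Fix a small $\eta\in(0,1)$ and put $h_1=\eta h$. Let $\lambda_i'$ be the restriction of $\lambda_i$ to $(\theta_i,\theta_i+h_1)$. The $i$th alternative replaces $\lambda'_i$ by an atom at $\theta_i$, of mass

$$m(\lambda_i')/\sqrt{\theta_i}=ah_1^\beta(1+O(h_1)).$$

After normalization its background belongs to $\mathcal B$, and its peak has proportion at least $a_1p_n$, where $a_1=a\eta^\beta/2$.

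The replacement leaves $m(\lambda)$ unchanged. The section density is therefore $f+D_i$, where $\int D_i=0$ and $D_i=0$ to the right of $\theta_i+h_1$. With $u=|\theta_i-x|$,

$$|D_i(x)|\le Ch_1^\beta\min(u^{-1/2},\,h_1u^{-3/2}). \tag{25}$$

To the left of $\theta_i$ this follows as (17) did. To the right, use $y^{\beta-1}\le h_1^\beta/y$ for $y\le h_1$, together with $\int_u^\infty y^{-1}(y-u)^{-1/2}dy=\pi u^{-1/2}$.

The measure $\lambda_i$ also gives $f(x)\ge c'\int_u^\rho y^{\beta-3/2}dy$. For $u\le n^{-3/4}$ it follows that

$$f(x)\ge c'u^{\beta-1/2}\quad(\beta<1/2),\qquad f(x)\ge c'\log n\quad(\beta=1/2). \tag{26}$$

We now bound

$$Q_i=\int\min\big(D_i^2/f,\ |D_i|^{3/2}/\sqrt f\big).$$

On $u>n^{-3/4}$, use $f\ge c/2$. By (23) and (25), this range contributes $O(h^{2\beta+2}n^{3/2})=o(1/n)$. On the remaining range, apply (25) and (26) as follows.

- If $\beta<1/2$, use the second expression in the minimum for $u\le h_1$, and the first for $u>h_1$. Each part is $O(h_1^{\beta+1/2})$.
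- If $\beta=1/2$, make the same split at $u=h_1/\log^2n$. The two parts are $O(h_1/\log n)$ and $O(h_1\log\log n/\log n)$.

In both cases $nQ_i\le C\sqrt\eta\,\log n+o(1)$, with $C$ independent of $\eta$.

Let $\ell_i$ be the likelihood ratio of the sample. For $x\ge-1$ we have $(1+x)^{3/2}\le1+\frac32x+C\min(x^2,|x|^{3/2})$. Hence $\mathbb E_0\ell_i^{3/2}\le e^{CnQ_i}\le N^{1/8}$, provided that $\eta$ is small enough. Consequently

$$\mathbb E_0\big[\ell_i1\{\ell_i>\sqrt N\}\big]\le N^{-1/8}.$$

The variable $Z=N^{-1}\sum_i\ell_i1\{\ell_i\le\sqrt N\}$ therefore has mean tending to 1. The diagonal terms of $\mathbb E_0Z^2$ sum to at most $N^{-1/2}$. For $i\ne j$, (23), (25) and $|\theta_i-\theta_j|\ge c'/N$ give

$$n\int|D_iD_j|/f\le Cn\,h^{\beta+1/2}\,h^{\beta+1}N^{3/2}\to0 .$$

So $\mathbb E_0\ell_i\ell_j\le1+o(1)$ uniformly, and $Z\to1$ in probability. It follows that $\mathcal R_n^0(a_1p_n)\ge\mathbb E_0\min(1,Z)\to1$. ■
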